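\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\let\epsilon\varepsilon
\let\phi\varphi
\def\R{\mathbb R}
\def\C{\mathcal C}
\def\G{\mathcal G}
\def\A{\mathcal A}
\def\X{\mathcal X}
\def\E{\mathbf E}
\def\Gnd{\G_{\rm nd}}
\def\Gsv{\G_{\rm sv}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{On the Realizable and Nonrealizable Cases\\ of the Wiener--Kolmogorov Prediction Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of real numbers is revealed one term at a time, and each term has to be forecast from the preceding ones. For a stationary Gaussian process with a known spectrum, the optimal forecasts are those of Wiener and Kolmogorov. We show that a single predictor has vanishing average log-loss regret against every nondeterministic stationary Gaussian process, uniformly over all real sequences. Nothing else is assumed about the spectrum. The same holds for the squared error on bounded sequences, and for the log loss against all finite-valued functions of such processes. For general stationary processes, and even for functions of countable-state Markov chains, this is known to be impossible.

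We also find where the result stops. For classes defined by a bound on the gain from doubling the predictor's memory, the realizable, non-realizable and fully agnostic problems in KL divergence are each solvable if and only if the bound tends to zero. In finite time the problems separate. If memory $m$ is within $m^{-\gamma}$ of optimal, then, up to logarithmic factors, the first two problems cost $n^{1/(1+\gamma)}$, while the third costs $n^{1/(1+\gamma)}+n^{1-\gamma/2}$.
\end{abstract}

\section{Introduction}
Observations $x_1,x_2,\dots$ arrive in order, and before each of them a forecaster announces its distribution. A set $\C$ of process measures can serve the forecaster as a hypothesis about the data, or as a set of competitors. D.~Ryabko \cite{R11} distinguished three problems accordingly. In Problem~1 the law of the data belongs to $\C$. In Problem~2 it is only known that some member of $\C$ predicts the data well. In Problem~3 nothing is known, and one has to do as well as every member of $\C$.

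For finite alphabets and expected average KL divergence, two extremes are understood. Problem~3 is solvable for the finite-memory processes \cite{R11}. For the set of all stationary processes Problem~1 is solvable \cite{BR88}, but Problem~3 is not \cite{R11}, and neither is Problem~2 \cite{RR15}; see also \cite{R20}. The obstruction is that a stationary process with infinite memory can store an arbitrary sequence and replay it after a rare event. This leaves the question of whether any large class of stationary models, with no restriction on memory, can be used without believing in it. The relation between the finite-time versions of the three problems is also left open in \cite{R11}.

We answer these questions for the class with which prediction theory began: the stationary Gaussian processes, whose conditional means are the Wiener--Kolmogorov predictors.

The realizable case for this class has been studied extensively. Gy\"orfi and Lugosi \cite{GL} gave a predictor that is consistent in average squared error for all stationary ergodic Gaussian processes (see also \cite{BBGO}), and rates under decay conditions are given in \cite{GZ}. For arbitrary data, the results known to us restrict the competitors. They cover linear predictors of finite order \cite{SF,V01}, ARMA models \cite{AHMS}, Kalman filters that forget exponentially fast \cite{KMTM}, linear systems with symmetric dynamics \cite{HSZ}, and stationary strategies that depend continuously on the past \cite{V07}. A general Wiener--Kolmogorov predictor acquires a new free parameter at every step and then changes all its coefficients. It can be far stronger than any predictor of finite memory: we give a Borel normal sequence on which such a predictor has polylogarithmic total loss. The separability criterion of \cite{R11} does not apply either, since the log-ratio of two distinct Gaussian densities is unbounded.

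Our main result is that Problem~3 is nevertheless solvable. Let $\sigma_m^2$ be the error of predicting a Gaussian process $\mu$ from its last $m$ values. We construct one measure $\rho$ such that
\[
 \rho(x_1,\dots,x_n)\ge e^{-o(n)}\mu(x_1,\dots,x_n)\quad\text{on all of }\R^n
\]
whenever $\sigma_{2m}/\sigma_m\to1$. This includes every nondeterministic process, that is, every process with $\lim\sigma_m>0$. The condition is sharp, in that relaxing it to any bound that does not vanish makes even Problem~1 unsolvable. We deduce the corresponding statements for the squared error and for finite alphabets. Finally, we determine the minimax rates of all three problems, up to logarithmic factors, when $\sigma_m$ converges polynomially. Problem~2 is then never harder than Problem~1, and Problem~3 is harder exactly when the convergence is slower than $1/m$.

The proof first shows that a whitening filter of length $o(n)$ can be guessed with probability $e^{-o(n)}$. After whitening, the process may still have a very large variance in some directions, and these directions allow it to outperform finite-memory predictors. However, stationarity confines them to $o(n)$ Fourier frequencies, which can be guessed as well.

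Several tools are borrowed. The volume estimate behind the first guess is a crude form of a theorem of Chern and Vaaler \cite{CV}. Embedding Toeplitz matrices in circulant ones is classical \cite{DH}. The finite-time analysis uses Shtarkov's integral \cite{Sht} and chaining for the log loss \cite{OH,CL01}. Gaps between realizable and agnostic rates of a similar form are known in online regression \cite{RS} and in Gaussian location models \cite{Mou}. For smooth spectral densities, a comparison with independent observations appears in \cite{GNZ}.

\section{Notation and Definitions}
Logarithms are natural, $x_{1..n}$ stands for $x_1,\dots,x_n$, and $c,C$ are positive constants that may change from line to line. Processes and predictors are probability measures on $\R^\infty$, except in Theorem~\ref{th:fin}. We write $\rho(x_{1..n})$ for the density of the first $n$ coordinates, and $d_n(\nu,\rho)\in[0,\infty]$ for the KL divergence between the laws of these coordinates under $\nu$ and $\rho$. By the chain rule, $d_n$ is the expected cumulative divergence between the one-step forecasts.

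Put $w_n:=1/n(n+1)$. Given a density $q_n$ on $\R^n$ for each $n$, extend it by independent standard normal coordinates and mix the extensions with weights $w_n$. The resulting predictor satisfies
\begin{equation}\label{eq:glue}
 \rho(x_{1..n})\ge w_nq_n(x_{1..n})\quad\text{for all }n.
\end{equation}

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Let $\phi_A$ be the centred Gaussian density with covariance $A$. For positive definite matrices of order $n$ we have $\log\det A\le\tr A-n$, and
\begin{equation}\label{eq:dom}
 A\preceq B\quad\Longrightarrow\quad \phi_A\le(\det B/\det A)^{1/2}\,\phi_B .
\end{equation}

Let $\lambda$ be the uniform probability measure on the unit circle $z=e^{i\theta}$. Integrals and norms of functions on the circle are taken with respect to $\lambda$. For a finite measure $F$ let $T_n(F)$ be the matrix with entries $\int\cos((s-t)\theta)\,dF$, $s,t\le n$. For an integrable function $g$ put $T_n(g):=T_n(g\lambda)$.

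Let $\G$ be the set of centred stationary Gaussian processes whose covariance matrices are all nonsingular. For $\mu\in\G$ with spectral measure $F$ these matrices are $T_n(F)$. Let $\Psi_m\cong\R^m$ be the set of real polynomials $\psi$ of degree at most $m$ with $\psi(0)=1$, and put
\[
 \sigma_m^2:=\min_{\psi\in\Psi_m}\int|\psi|^2dF .
\]
The minimizer $\Phi_m$ is orthogonal to $z,\dots,z^m$ in $L^2(F)$, and $\sigma_m$ decreases to a limit $\sigma_\infty$. The \emph{Wiener--Kolmogorov forecast} $\hat x_t^\mu$ is the $\mu$-conditional mean of $x_t$ given $x_{1..t-1}$. It is a linear function, defined for every sequence.

We use the following classical facts; see \cite[Chapters 1 and 2]{Simon} for the last three.
\begin{itemize}
\item[(G1)] If $\tilde x_t$ and $\tilde\sigma_t^2$ are the conditional mean and variance of $x_t$ given $x_{1..t-1}$ under $\phi_\Sigma$, then $\det\Sigma=\prod_t\tilde\sigma_t^2$ and $x^\top\Sigma^{-1}x=\sum_t(x_t-\tilde x_t)^2/\tilde\sigma_t^2$. For $\Sigma=T_n(F)$ we have $\tilde\sigma_t=\sigma_{t-1}$.
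\item[(G2)] There are partial autocorrelations $\alpha_m\in(-1,1)$ such that
\[
 \Phi_m(z)=\Phi_{m-1}(z)-\alpha_mz^m\Phi_{m-1}(1/z),\qquad \sigma_m^2=(1-\alpha_m^2)\sigma_{m-1}^2 .
\]
Every choice of $\sigma_0>0$ and $\alpha_1,\alpha_2,\dots\in(-1,1)$ defines a unique $\mu\in\G$. The values $\sigma_0,\alpha_1,\dots,\alpha_m$ correspond bijectively to the positive definite Toeplitz matrices $T_{m+1}(F)$.
\item[(G3)] $\Phi_m$ has no zeros in the closed unit disc. The function $f_m:=\sigma_m^2/|\Phi_m|^2$ is the spectral density obtained by setting $\alpha_j=0$ for $j>m$. Thus $T_{m+1}(f_m)=T_{m+1}(F)$ and $\int\log f_m=\log\sigma_m^2$.
\item[(G4)] $\log\sigma_\infty^2=\int\log F'$, where $F'$ is the density of the absolutely continuous part of $F$.
\end{itemize}

For $m\le n$, the gain from extending the memory from $m$ to $n$ is $\epsilon(m,n):=\log(\sigma_m^2/\sigma_n^2)\ge0$.

\begin{definition}
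The set of nondeterministic processes is $\Gnd:=\{\mu\in\G:\sigma_\infty>0\}$. The set of processes with slowly varying prediction error is $\Gsv:=\{\mu\in\G:\epsilon(m,2m)\to0\}$.
\end{definition}

We have $\Gnd\subset\Gsv$, and the example $\alpha_j^2\sim1/(j\log j)$ shows that the inclusion is strict. Call the numbers $1,2,4,\dots$ dyadic. By (G1),
\begin{equation}\label{eq:D}
 D_m:=\log\frac{\det T_m(F)}{\sigma_m^{2m}}=\sum_{j=1}^m j\,\epsilon(j-1,j)\le\epsilon(0,1)+\sum_{\text{dyadic }l<m}2l\,\epsilon(l,2l).
\end{equation}
In particular, $D_m=o(m)$ for $\mu\in\Gsv$.

\section{Sequence Prediction Problems}
Following \cite{R11}, put $l_{KL}(\nu,\rho):=\limsup_n d_n(\nu,\rho)/n$, and say that $\rho$ predicts $\nu$ if this quantity is zero. For a set $\C$ one looks for a predictor $\rho$ with one of the following properties.

\medskip
\noindent{\bf Problem 1} (realizable). $\rho$ predicts every $\mu\in\C$.

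\noindent{\bf Problem 2} (non-realizable). $\rho$ predicts every process that some $\mu\in\C$ predicts.

\noindent{\bf Problem 3} (fully agnostic). $l_{KL}(\nu,\rho)\le l_{KL}(\nu,\mu)$ for every $\mu\in\C$ and every process $\nu$.
\medskip

Each property implies the preceding one. In Problems 2 and 3 the law of the data need not be Gaussian or stationary. We measure the finite-time costs of the three problems by
\begin{align*}
 R^1_n(\C)&:=\inf_\rho\sup_{\mu}d_n(\mu,\rho),\\
 R^2_n(\C)&:=\inf_\rho\sup_{\mu,\nu}\big(d_n(\nu,\rho)-2d_n(\nu,\mu)\big),\\
 R^3_n(\C)&:=\inf_\rho\sup_{\mu,\nu}\big(d_n(\nu,\rho)-d_n(\nu,\mu)\big),
\end{align*}
where $\mu\in\C$ and $\nu$ is any process with $d_n(\nu,\mu)<\infty$. The second quantity allows the loss of the competitor to be doubled, which does no harm when that loss is $o(n)$. Clearly, $R^1_n\le R^2_n\le R^3_n$.

\section{Prediction in Expected Average KL Divergence}
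\begin{theorem}\label{th:main}
There is a predictor $\rho$ such that, for every $\mu\in\Gsv$,
\[
 \sup_{x_{1..n}\in\R^n}\log\frac{\mu(x_{1..n})}{\rho(x_{1..n})}=o(n).
\]
In particular, $\rho$ solves Problem~3 for $\Gsv$, and hence for $\Gnd$.
\end{theorem}

The theorem rests on the following statement: a tight upper bound on the covariance matrix can be guessed without seeing any data. Its proof is given in Section~\ref{s:cover}.

\begin{theorem}\label{th:cover}
There are probability distributions $Q_n$ on positive definite matrices of order $n$ with the following property. For every $\mu\in\Gsv$ there is a positive sequence $r_n=o(n)$ such that, for all large $n$,
\begin{equation}\label{eq:cover}
 Q_n\big\{\Sigma:\ T_n(F)\preceq\Sigma,\ \ \log\det\Sigma\le\log\det T_n(F)+r_n\big\}\ge e^{-r_n}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $q_n:=\int\phi_\Sigma\,dQ_n$. By (\ref{eq:dom}) and (\ref{eq:cover}), $q_n(x_{1..n})\ge e^{-3r_n/2}\mu(x_{1..n})$. The predictor in (\ref{eq:glue}) therefore satisfies the stated bound. It follows that $d_n(\nu,\rho)\le d_n(\nu,\mu)+o(n)$ for every $\nu$.
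\end{proof}

The next theorem shows that the condition defining $\Gsv$ is the boundary for all three problems at once.

\begin{theorem}\label{th:eq}
Let $b_0,b_1,\dots\ge0$, and let $\C$ be the set of all $\mu\in\G$ such that $\epsilon(2^i,2^{i+1})\le b_i$ for every $i$. Then the following are equivalent.
\begin{itemize}
\item[(i)] Problem~1 is solvable for $\C$.
\item[(ii)] Problem~2 is solvable for $\C$.
\item[(iii)] Problem~3 is solvable for $\C$.
\item[(iv)] $b_i\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
If (iv) holds then $\C\subset\Gsv$, since $\sigma_m$ is monotone. Thus (iv)$\Rightarrow$(iii)$\Rightarrow$(ii)$\Rightarrow$(i).

Suppose that (iv) fails. Choose $\delta\in(0,1]$ and an infinite set of indices $i$, no two of them adjacent, with $b_i\ge\delta$. For each of them put $m=2^i$, and let $\alpha_j=\pm\sqrt{\delta/(16m)}$ for $m<j\le2m$, with independent fair signs. Let all other $\alpha_j$ be zero, and let $\sigma_0=1$. Every resulting process $\mu_\alpha$ belongs to $\C$. Apply Lemma~\ref{l:low} below conditionally on the earlier signs. For every predictor $\rho'$ it gives $\E\,d_n(\mu_\alpha,\rho')\ge c\delta n$ at each of the times $n=4m$.

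Let $\rho$ solve Problem~1, and put $\rho':=(\rho+\E\mu_\alpha)/2$. The law of $x_{1..n}$ depends on at most $n$ signs, so
\[
 d_n(\mu_\alpha,\rho')\le\min\{d_n(\mu_\alpha,\rho),\,n\log2\}+\log2 .
\]
By dominated convergence $\E\,d_n(\mu_\alpha,\rho')=o(n)$, a contradiction.
\end{proof}

\begin{lemma}\label{l:low}
Let $n\ge4m$ and $0<a^2\le1/(4n)$. Fix $\sigma_0,\alpha_1,\dots,\alpha_m$. Let $\alpha_j=\pm a$ with independent fair signs for $m<j\le2m$, and let $\alpha_j=0$ for $2m<j<n$. Then $\E\,d_n(\mu_\alpha,\rho)\ge cmna^2$ for every $\rho$, where $c>0$ is an absolute constant.
\end{lemma}
\begin{proof}
The expectation is at least the mutual information
\[
 I(\alpha;x_{1..n})=\sum_{m<j\le2m}I(\alpha_j;x_{1..n}\mid\alpha_{1..j-1}).
\]
Fix $j$ and condition on $\alpha_{1..j-1}$. For $j<t\le n$, let $U_t$ and $V_t$ be the outputs at time $t$ of the filters $\Phi_{j-1}(z)/\sigma_{j-1}$ and $z^j\Phi_{j-1}(1/z)/\sigma_{j-1}$, where $z$ acts on $x$ as the backward shift. Then $Y:=\sum_{j<t\le n}U_tV_t$ is a function of $x_{1..n}$.

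Given all of $\alpha$, we may take the spectral density of $x$ to be $f_{2m}$. The recursion (G2) and the orthogonality of $\Phi_j$ give $\E(U_tV_t\mid\alpha)=\alpha_j$. The spectral densities of $U$ and $V$, and the modulus of their cross-spectral density, all equal $f_{2m}/f_{j-1}$. The formula for Gaussian fourth moments and Parseval's identity now give
\[
 \operatorname{Var}(Y\mid\alpha)\le2n\int(f_{2m}/f_{j-1})^2 .
\]
At each point of the circle, $f_i/f_{i-1}=(1-\alpha_i^2)/|1-\alpha_i\zeta_i|^2$, where $|\zeta_i|=1$ and $\zeta_i$ depends only on $\alpha_{1..i-1}$. The average of the square of this ratio over the sign of $\alpha_i$ is at most $1+Ca^2$, because the linear term cancels. Averaging over $i=2m,\dots,j$ in turn, we obtain
\[
 \E Y^2\le n^2a^2+2n(1+Ca^2)^m\le Cn .
\]
Let $\pi:=\E(\operatorname{sign}\alpha_j\mid x_{1..n})$. Then $\E(Y\pi)=(n-j)|a|\ge n|a|/2$, so $\E\pi^2\ge cna^2$ by the Cauchy--Schwarz inequality. By Pinsker's inequality, the $j$th term of the sum above is at least $\E\pi^2/2$.
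\end{proof}

We now return to finite alphabets. Problem~3 has no solution for the functions of stationary ergodic countable-state Markov chains \cite{R11}. With a Gaussian hidden process the answer is the opposite, even though both the spectrum and the function are unknown.

\begin{theorem}\label{th:fin}
Let $\X$ be finite. Let $\mathcal H$ be the set of laws of the processes $h(Z_1),h(Z_2),\dots$, where $h:\R\to\X$ is any Borel function and the law of $Z$ is in $\Gnd$. There is a measure $\rho'$ on $\X^\infty$ such that every $\mu'\in\mathcal H$ satisfies $\mu'(x_{1..n})\le e^{o(n)}\rho'(x_{1..n})$ uniformly on $\X^n$. In particular, Problem~3 is solvable for $\mathcal H$.
\end{theorem}
\begin{proof}
Divide $J_n:=[-n^{2/3},n^{2/3}]$ into $O(n^{5/6})$ intervals of length at most $n^{-1/6}$. Consider the probability kernels $K(\cdot|u)$ from $\R$ to $\X$ that are uniform outside $J_n$ and, on each interval, are proportional to a constant vector with entries in $\{1/n,2/n,\dots,1\}$. They form a set $\mathcal K_n$ of size $e^{o(n)}$. With $\rho$ from Theorem~\ref{th:main}, put
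\[
 q_n(x_{1..n}):=\frac12|\X|^{-n}+\frac1{2|\mathcal K_n|}\sum_{K\in\mathcal K_n}\int\prod_{t=1}^nK(x_t|u_t)\,\rho(u_{1..n})\,du_{1..n}.
\]
Combine the $q_n$ into $\rho'$ as in (\ref{eq:glue}), extending them by uniform symbols.

Let $\mu'$ be given by $h$ and by $\mu\in\Gnd$ with spectral measure $F$. Fix $\eta>0$. By (\ref{eq:dom}), (G1) and (G4), the density of $Z_{1..n}$ is at most $e^{n\kappa(\eta)+o(n)}$ times the density corresponding to $F+\eta\lambda$, where $\kappa(\eta):=\frac12\int\log(1+\eta/F')$. The latter density is that of $Z$ plus independent white noise of variance $\eta$. Let $K_\eta(\cdot|u)$ be the image of $N(u,\eta)$ under $h$. Then
\begin{equation}\label{eq:noise}
 \mu'(x_{1..n})\le e^{n\kappa(\eta)+o(n)}\int\prod_{t=1}^nK_\eta(x_t|u_t)\,\mu(u_{1..n})\,du_{1..n}.
\end{equation}
The part of the integral outside $J_n^n$ is at most $2n\exp(-n^{4/3}/2\sigma_0^2)$, which is less than $|\X|^{-n}$ for large $n$.

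Whatever $h$ is, $K_\eta(x|u)$ is $\eta^{-1/2}$-Lipschitz in $u$. Round its supremum on each interval up to a positive multiple of $1/n$, and normalize. This gives $K\in\mathcal K_n$ with $K_\eta\le(1+o(1))K$ uniformly on $J_n$. By Theorem~\ref{th:main}, the integral in (\ref{eq:noise}) is therefore at most $e^{o(n)}q_n(x_{1..n})$. Finally, $\kappa(\eta)\to0$ as $\eta\to0$, since $\log F'$ is integrable.
\end{proof}

\section{Prediction in Squared Error}
Theorem~\ref{th:cover} compares quadratic forms, so it also gives a statement about point forecasts in which the data are not random at all.

\begin{theorem}\label{th:sq}
There are forecasts $\hat x_t=\hat x_t(x_{1..t-1})$ such that, for every $\mu\in\Gsv$, uniformly over $x_{1..n}\in[-1,1]^n$,
\[
 \sum_{t=1}^n(x_t-\hat x_t)^2\le\sum_{t=1}^n(x_t-\hat x^\mu_t)^2+o(n).
\]
\end{theorem}
\begin{proof}
With a matrix $\Sigma$ of order $n$ associate an expert who predicts the conditional means $\tilde x_t$ of $\phi_\Sigma$, truncated to $[-1,1]$, and predicts $0$ after time $n$. Let $\hat x_t$ be the exponentially weighted average of these experts, with prior $\sum_nw_nQ_n$ and learning rate $1/8$. The function $p\mapsto e^{-(x-p)^2/8}$ is concave for $x,p\in[-1,1]$. By Jensen's inequality and telescoping, the loss of $\hat x$ is therefore at most $-8\log$ of the prior mean of $e^{-\text{loss}/8}$. Thus it exceeds the supremum of the losses of the experts in the set (\ref{eq:cover}) by at most $8(r_n-\log w_n)=o(n)$.

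Let $\Sigma$ belong to that set, and let $L$ be the loss of $\hat x^\mu$ up to time $n$. We may assume $L\le4n$, since otherwise there is nothing to prove. A conditional variance is a minimum of the quadratic form of the covariance matrix, so $\tilde\sigma_t\ge\sigma_{t-1}\ge\sigma_n$. Moreover,
\[
 \sum_{t=1}^n\log(\tilde\sigma_t^2/\sigma_n^2)\le r_n+D_n=:n\eta_n^2,\qquad\eta_n\to0 .
\]
Hence $\tilde\sigma_t^2\le e^{\eta_n}\sigma_n^2$ for all but at most $n\eta_n$ values of $t$. By (G1),
\[
 \sum_{t=1}^n\frac{(x_t-\tilde x_t)^2}{\tilde\sigma_t^2}=x^\top\Sigma^{-1}x\le x^\top T_n(F)^{-1}x\le\frac L{\sigma_n^2}.
\]
So the loss of this expert is at most $e^{\eta_n}L+4n\eta_n=L+o(n)$.
\end{proof}

The following example shows that this guarantee is strictly stronger than a guarantee against each linear predictor of finite order.

\begin{proposition}
There are $x\in\{-1,1\}^\infty$ and $\mu\in\Gnd$ such that $\sum_{t\le n}(x_t-\hat x_t^\mu)^2=O(\log^8n)$, while every forecast that is a fixed function of a fixed number of past values has loss at least $n-o(n)$ on $x$.
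\end{proposition}
\begin{proof}
Let $x_1=x_2=1$. For $j\ge2$, fill the positions $(2^{j-1},2^j]$ by repeating a cyclic de Bruijn word of order $\lfloor\log_2j\rfloor$, which has length at most $j$. The sequence is Borel normal, and this gives the second claim.

Let $H_j(\theta):=\sum_{t\le2^j}x_te^{-it\theta}$. The $j$th block is a combination of at most $j$ characters, with coefficients of modulus at most 1, restricted to an interval. The $L^1$ bound for the Dirichlet kernel gives $\|H_j\|_1=O(j^3)$. Let $\mu$ have spectral density $f:=1+\sum_jj^{-2}|H_j|/\|H_j\|_1$, so that $\sigma_\infty\ge1$. For $n=2^j$ and $v\in\R^n$,
\[
 \Big(\sum_tv_tx_t\Big)^2\le\|H_j\|_1\int\Big|\sum_tv_te^{it\theta}\Big|^2|H_j|\le j^2\|H_j\|_1^2\;v^\top T_n(f)v .
\]
Taking $v=T_n(f)^{-1}x_{1..n}$ gives $x_{1..n}^\top T_n(f)^{-1}x_{1..n}=O(j^8)$. It remains to use (G1) and $\sigma_{t-1}\le\sigma_0$.
\end{proof}

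\section{Finite-Time Performance}
For $\gamma>0$ define
\[
 \G_\gamma:=\big\{\mu\in\Gnd:\ |\log\sigma_0^2|\le1,\ \ \log(\sigma_m^2/\sigma_\infty^2)\le(m+1)^{-\gamma}\text{ for all }m\ge0\big\}.
\]
No upper or lower bound on the spectral density is imposed.

\begin{theorem}\label{th:rate}
Let $\beta:=\max\{1/(1+\gamma),\,1-\gamma/2\}$. There are $c,C>0$, depending only on $\gamma$, such that for all large $n$
\begin{gather*}
 c\,n^{1/(1+\gamma)}\le R_n^1(\G_\gamma)\le R_n^2(\G_\gamma)\le C\,n^{1/(1+\gamma)}\log n,\\
 c\,n^\beta\le R_n^3(\G_\gamma)\le C\,n^\beta\log^3n .
\end{gather*}
The three exponents coincide if and only if $\gamma\ge1$.
\end{theorem}
\begin{proof}
The upper bounds are proved in Section~\ref{s:up}. By (\ref{eq:glue}), they are attained by a predictor that does not depend on $n$.

For the first lower bound, apply Lemma~\ref{l:low} with $m=\lfloor n^{1/(1+\gamma)}/4\rfloor$, $a^2=1/(4n)$, $\sigma_0=1$ and $\alpha_j=0$ outside $(m,2m]$. These processes belong to $\G_\gamma$, because $\sigma_{2m}=\sigma_\infty$ and $\epsilon(0,2m)\le2ma^2\le(2m)^{-\gamma}$. Hence $R_n^1\ge cm$.

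It remains to show that $R_n^3\ge cn^{1-\gamma/2}$. Put $\eta:=n^{-\gamma/2}/2$ and $p:=\lfloor(n-1)/2\rfloor$. Consider the $2^p$ symmetric circulant matrices $T$ of order $n$ with eigenvalue $1+\eta$ or $1-\eta$ at each pair of frequencies $\pm2\pi j/n$, $1\le j\le p$, and eigenvalue 1 at the remaining frequencies. Each $T$ is Toeplitz, so it defines a process with $\alpha_j=0$ for $j\ge n$. For this process $\sigma_0^2$ is the mean of the eigenvalues, and $\sigma_\infty^{-2}=\sigma_{n-1}^{-2}=(T^{-1})_{nn}$ is the mean of their reciprocals. By the Kantorovich inequality,
\[
 \log(\sigma_0^2/\sigma_\infty^2)\le-\log(1-\eta^2)\le n^{-\gamma}.
\]
So the process belongs to $\G_\gamma$.

Suppose that $d_n(\nu,\rho)-d_n(\nu,\mu)\le R$ for all $\nu$ and all these $\mu$. Then $\mu\le e^R\rho$ almost everywhere on $\R^n$, since otherwise $\mu$ conditioned on the exceptional set would be a violating $\nu$. Therefore $e^R\ge\int\max_T\phi_T$. In the Fourier basis this integral factorizes and equals $(1+\Delta)^p$, where $\Delta$ is the total variation distance between $N(0,(1+\eta)I_2)$ and $N(0,(1-\eta)I_2)$. Since $\Delta\ge e^{-1/(1+\eta)}-e^{-1/(1-\eta)}\ge c\eta$, we get $R\ge cn\eta$.
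\end{proof}

The critical value $\gamma=1$ is that of the standard long-memory model. Fractionally integrated noise has $\alpha_j=d/(j-d)$ \cite{Hos}, so that $\log(\sigma_m^2/\sigma_\infty^2)\sim d^2/m$.

\section{Discussion}
The negative results of \cite{R11,RR15} might suggest that stationary models with unrestricted memory can only be combined when one of them is true. The Gaussian case shows otherwise. On the classes of Theorem~\ref{th:eq} the three problems are solvable together in KL divergence, as they are on all classes in total variation \cite{R11}. The difference between the problems appears in the rates, and only for slowly decaying memory. Even there it comes from the requirement to match the loss of the competitor with coefficient exactly one.

Several questions remain. Theorem~\ref{th:eq} concerns classes defined by bounds on $\epsilon(m,2m)$, and we do not claim the equivalence for arbitrary subsets of $\G$. Our predictor mixes Gaussian laws that are not stationary. Since Bayesian mixtures can fail in the agnostic case \cite{R16}, it would be interesting to know whether a prior on $\Gsv$ itself can replace it. We have not addressed computational efficiency, and the logarithmic factors in Theorem~\ref{th:rate} have not been optimized.

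\section{Proof of Theorem~\ref{th:cover}}\label{s:cover}
Fix $\mu\in\Gsv$, and let $B$ bound $|\log\sigma_0^2|$, $\epsilon(0,1)$ and all $\epsilon(m,2m)$. Constants in $O(\cdot)$ depend only on $B$. Thus $\log\sigma_m^2=O(\log(m+2))$, and $D_m=O(m)$ by (\ref{eq:D}). None of the distributions constructed below depends on $\mu$ or $B$.

\medskip\noindent{\em Step 1: guessing a filter.}
Let $M(\psi):=\exp\int\log|\psi|$ be the Mahler measure, and let $\Pi_m$ be the uniform distribution on $\Omega_m:=\{\psi\in\Psi_m:M(\psi)\le2\}$. We show that, for $m\ge1$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:filter}
 \Pi_m\Big\{\psi:\int|\psi|^2dF\le(1+\delta)\sigma_m^2\Big\}\ge(c\delta)^{m/2}e^{-D_m/2}.
\end{equation}
By orthogonality, $\int|\psi|^2dF=\sigma_m^2+\int|\psi-\Phi_m|^2dF$. So the set in (\ref{eq:filter}) is an ellipsoid with matrix $T_m(F)$. Its volume is $\delta^{m/2}e^{-D_m/2}$ times that of the unit ball, and the latter is at least $m^{-m/2}$. By (G3) and Jensen's inequality,
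\[
 \int|\psi|^2dF=\int|\psi|^2f_m\ge M(\psi)^2\sigma_m^2,
\]
so the ellipsoid lies in $\Omega_m$. It remains to show that $\operatorname{vol}\Omega_m\le C^mm^{-m/2}$. This follows from \cite{CV}; here is a direct argument.

Let $z_1,\dots,z_m$ be the roots of the monic polynomial $z^m\psi(1/z)$, so that $M(\psi)=\prod_i\max(1,|z_i|)\ge1$. If there are $r$ real roots and $p$ conjugate pairs, parametrize $\psi$ by the real roots and the roots in the upper half-plane. This map is $r!\,p!$-to-one almost everywhere, with Jacobian $2^p|\det(z_i^{j-1})|$. Put
\[
 G(z):=\max(1,|z|)^{-4m}\sum_{j=1}^mj|z|^{2j-2}\le m^2 .
\]
Multiply the $j$th column of the determinant by $\sqrt j$ and apply Hadamard's inequality to the rows. On $\Omega_m$ this gives
\[
 |\det(z_i^{j-1})|\le(m!)^{-1/2}\,4^m\prod_iG(z_i)^{1/2}.
\]
The real roots lie in $[-2,2]$, where the integral of $G^{1/2}$ is at most $4m$. The area integral of $G$ over the upper half-plane is at most $\pi m$. Hence
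\[
 \operatorname{vol}\Omega_m\le\frac{4^m}{\sqrt{m!}}\sum_{r,p\ge0}\frac{(4m)^r(2\pi m)^p}{r!\,p!}\le C^mm^{-m/2}.
\]

\medskip\noindent{\em Step 2: whitening.}
Fix $n$ and a dyadic $k\le n/2$. Split $\{1,\dots,n\}$ into blocks indexed by $m\in\{0,1,2,4,\dots,k\}$:
\[
 I_0:=\{1\},\qquad I_m:=(m,2m]\ \text{ for }1\le m<k,\qquad I_k:=(k,n].
\]
Let $l_m:=|I_m|$. Independently for each $m$, draw $\psi_m\sim\Pi_m$ (with $\psi_0=1$) and $\log s_m^2\sim N(0,1)$. Define a random lower triangular matrix $W$ by $y=Wx$, where
\[
 y_t:=\frac{\sqrt{l_m/n}}{s_m}\sum_{i=0}^m\psi_{m,i}\,x_{t-i},\qquad t\in I_m,
\]
and $\psi_{m,i}$ are the coefficients of $\psi_m$. Put $\delta:=k/n$, and call $W$ \emph{good} if
\[
 \int|\psi_m|^2dF\le s_m^2\le e^{2\delta}\sigma_m^2\quad\text{for all }m .
\]
The probability that $\log(s_m^2/\sigma_m^2)\in[\delta,2\delta]$ is at least $\delta e^{-O(m+1)}$. Together with (\ref{eq:filter}) this gives
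\begin{equation}\label{eq:good}
 \Pr(W\text{ is good})\ge e^{-O(k\log(n/k))}.
\end{equation}

Let $W$ be good. By (G3), the law of $x_{1..n}$ does not change if $F$ is replaced by $f_n\lambda$. Put $g_m:=|\psi_m|^2f_n/s_m^2$, so that $\int g_m\le1$. The block $I_m$ of $y$ has covariance $(l_m/n)T_{l_m}(g_m)$. Since $\sum_ml_m=n$, any numbers $u_m$ satisfy $(\sum_mu_m)^2\le\sum_m(n/l_m)u_m^2$. Applying this to linear functions of the blocks, we obtain
\begin{equation}\label{eq:block}
 WT_n(F)W^\top\preceq\bigoplus_mT_{l_m}(g_m).
\end{equation}
Next, $\sum_ml_m\log(n/l_m)=O(k\log(n/k))$, with the last block contributing at most $k$. So, by (G1),
\begin{equation}\label{eq:det}
 \log\det\big(WT_n(F)W^\top\big)=\sum_m\sum_{t\in I_m}\log\frac{l_m\sigma_{t-1}^2}{n\,s_m^2}\ge-n\epsilon(k,n)-O(k\log(n/k)).
\end{equation}
Finally, the last block is nearly white. Indeed, $M(\psi_k)\ge1$ gives $\int\log g_k\ge-\epsilon(k,n)-2\delta$. As $(\sqrt u-1)^2\le u-1-\log u$, we get
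\begin{equation}\label{eq:white}
 \int(\sqrt{g_k}-1)^2\le\epsilon(k,n)+2k/n .
\end{equation}

\medskip\noindent{\em Step 3: sampling the spectrum.}
Fix $l$, and put $N:=4l$ and $\theta_j:=2\pi j/N$. For $v\in\R^N$ let $T[v]$ be the matrix of order $l$ with entries $N^{-1}\sum_jv_j\cos((s-t)\theta_j)$. It is nondecreasing in each $v_j$ with respect to $\preceq$, and $\tr T[v]=\frac14\sum_jv_j$.

Let $K_l$ be the Fej\'er kernel, with Fourier coefficients $(1-|t|/l)_+$, and let $V:=2K_{2l}-K_l$. The coefficients of $V$ lie in $[0,1]$, equal 1 for $|t|\le l$, and vanish for $|t|\ge2l$. Define $Sg\in\R^N$ by $(Sg)_j:=(V*g)(\theta_j)$. Averaging over the points $\theta_j$ integrates exactly all trigonometric polynomials of degree less than $N$, and $|V|\le2K_{2l}+K_l$. Consequently, $S1=1$ and
\begin{equation}\label{eq:S}
 T_l(g)=T[Sg],\quad\|Sg\|_1\le3N\|g\|_1,\quad\|Sg\|_2^2\le N\|g\|_2^2,\quad\|Sg\|_\infty\le3\|g\|_\infty,
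\end{equation}
where the norms of vectors are not normalized.

\medskip\noindent{\em Step 4: covering the nearly white spectra.}
For $\tau\in(0,1]$ let $\A(l,\tau)$ be the set of matrices $T[1+\tau+\tau a]$, where $a$ ranges over the vectors of nonnegative integers with $\sum_ja_j\le3N\tau$. Counting these vectors and computing traces gives
\begin{equation}\label{eq:A}
 \log|\A(l,\tau)|\le Cl\tau\log(e/\tau),\qquad\log\det A\le4\tau l\ \text{ for }A\in\A(l,\tau).
\end{equation}
If $\int(g-1)_+\le\tau^2$, then $T_l(g)\preceq A$ for some $A\in\A(l,\tau)$. Indeed, $T_l(g)\preceq T[1+S(g-1)_+]$, and by (\ref{eq:S}) we can take $a_j:=\lfloor|(S(g-1)_+)_j|/\tau\rfloor$. In particular, $\A(l,1)$ serves every $g\ge0$ with $\int g\le1$.

\medskip\noindent{\em Step 5: the distribution $Q_n$.}
For $n\ge2$, draw $k$ uniformly from the dyadic numbers not exceeding $n/2$, and draw $\tau=2^{-i}$ with probability $2^{-i}$, $i\ge1$. Then draw, independently, $W$ as in Step~2, $A_m$ uniformly from $\A(l_m,1)$ for $m<k$, and $A_k$ uniformly from $\A(l_k,\tau)$. Let $Q_n$ be the law of
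\[
 \Sigma:=W^{-1}\Big(\bigoplus_mA_m\Big)(W^{-1})^\top .
\]
The distribution $Q_1$ is arbitrary.

Fix $\tau=2^{-i}$, and for large $n$ consider the dyadic $k\in(\tau^4n/32,\tau^4n/16]$. Since $n/k$ is bounded and $\mu\in\Gsv$, eventually $\epsilon(k,n)\le\tau^4/8$. For good $W$, (\ref{eq:white}) then gives
\[
 \|g_k-1\|_1\le\|\sqrt{g_k}-1\|_2\,\|\sqrt{g_k}+1\|_2\le\tau^2 .
\]
By Step~4, for each good $W$ some choice of the matrices $A_m$ satisfies $T_{l_m}(g_m)\preceq A_m$ for all $m$. For this choice $T_n(F)\preceq\Sigma$ by (\ref{eq:block}). By (\ref{eq:det}) and (\ref{eq:A}),
\[
 \log\frac{\det\Sigma}{\det T_n(F)}\le4k+4\tau n+n\epsilon(k,n)+O(k\log(n/k))=O(n\tau\log(e/\tau)).
\]
By (\ref{eq:good}) and (\ref{eq:A}), the probability of drawing these $\tau$ and $k$, a good $W$, and such matrices $A_m$ is at least $(\tau/\log_2n)\,e^{-O(n\tau\log(e/\tau))}$. So (\ref{eq:cover}) holds for all large $n$ with $O(n\tau\log(e/\tau))$ in place of $r_n$. Letting $\tau$ tend to zero sufficiently slowly completes the proof.\qed

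\section{Proof of the Upper Bounds in Theorem~\ref{th:rate}}\label{s:up}
Let $k$ be a dyadic number within a factor of 2 of $n^{1/(1+\gamma)}$. For large $n$ we have $2\le k\le n/2$, and $k^{-\gamma}$ has the same order as $k/n$. We use Steps 2--4 of Section~\ref{s:cover} with $B=1$. The objects $N$, $S$ and $T[\cdot]$ refer to the last block, so $l=n-k$. All constants depend only on $\gamma$.

\medskip\noindent{\em Step 1: reduction to independent coordinates.}
Let $\mu\in\G_\gamma$ and let $W$ be good. By (\ref{eq:white}), $\|\sqrt{g_k}-1\|_2^2=O(k/n)$. Let $\clip$ denote truncation to $[29/30,31/30]$, and put $u:=\clip g_k$. For $x\ge0$ and $q>0$ we have
\begin{equation}\label{eq:clip}
 |x-\clip x|\le C(\sqrt x-1)^2,\qquad|\clip(qx)-\clip x|\le C|\sqrt q-1| .
\end{equation}
Hence $\|g_k-u\|_1$ and $\|u-1\|_2^2$ are $O(k/n)$. By (\ref{eq:S}), $Su\in[0.9,1.1]^N$, and the vector $b:=|S(g_k-u)|$ satisfies $\|b\|_1=O(k)$. Define
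\[
 (v_j,a_j):=\begin{cases}\big((Su)_j+b_j,\ 0\big)&\text{if }b_j\le0.1,\\[2pt] \big((Su)_j,\ \lceil2b_j\rceil\big)&\text{if }b_j>0.1.\end{cases}
\]
Then $Sg_k\le(1+a)v$ coordinatewise, and for a constant $C_0$ we have
\begin{equation}\label{eq:v}
 v\in[0.9,1.2]^N,\quad\|v-Su\|_1=O(k),\quad\|v-1\|_2^2=O(k),\quad\|a\|_1\le C_0k .
\end{equation}
Thus $T_l(g_k)\preceq T[(1+a)v]$. Since $\int u\le1+O(k/n)$, the latter matrix has trace at most $l+O(k)$, and so its log-determinant is at most $O(k)$. Let $\mathcal V$ be the set of all vectors $v$ obtained in this way, over all $\mu\in\G_\gamma$ and all $W$ good for $\mu$.

Let $P_v$ be the law of independent pairs $\xi_j=(\xi_j',\xi_j'')\sim N(0,v_jI_2)$, $j\le N$. For $A=(A_m)_{m<k}$ and a density $P$ on $\R^{2N}$, let $\Gamma(W,A,a,P)$ be the law of $W^{-1}y$, where the blocks of $y$ are independent and distributed as follows. The block $I_m$, $m<k$, has law $N(0,A_m)$. The last block has coordinates
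\[
 N^{-1/2}\sum_j\sqrt{1+a_j}\,(\xi_j'\cos t\theta_j+\xi_j''\sin t\theta_j),\quad t=1,\dots,l,\qquad\xi\sim P .
\]
For $P=P_v$ the last block is Gaussian with covariance $T[(1+a)v]$. By (\ref{eq:dom}), (\ref{eq:block}), (\ref{eq:det}) and (\ref{eq:A}), for every good $W$ there are $A_m\in\A(l_m,1)$, a vector $a$ and $v\in\mathcal V$ such that, on $\R^n$,
\begin{equation}\label{eq:red}
 \mu\le e^{O(k\log n)}\,\Gamma(W,A,a,P_v).
\end{equation}

Let $\rho_{W,P}$ be the uniform average of $\Gamma(W,A,a,P)$ over all $A_m\in\A(l_m,1)$ and all nonnegative integer vectors $a$ with $\|a\|_1\le C_0k$. This average has $e^{O(k\log n)}$ terms. Let $\rho_P$ be the expectation of $\rho_{W,P}$ over $W$.

\medskip\noindent{\em Step 2: Problem 2.}
Take $P=P_1$. A direct computation and (\ref{eq:v}) give
\[
 \int P_v^2/P_1=\prod_j\big(1-(v_j-1)^2\big)^{-1}=e^{O(k)}.
\]
The map $P\mapsto\Gamma(W,A,a,P)$ is given by a Markov kernel, so it does not increase this integral. By (\ref{eq:red}), $\int_{\R^n}\mu^2/\rho_{W,P_1}\le e^{O(k\log n)}$ for every good $W$. By (\ref{eq:good}) and the convexity of $1/x$, a bound of the same form holds for $\rho:=\rho_{P_1}$. Jensen's inequality now gives, for every $\nu$,
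\[
 d_n(\nu,\rho)-2d_n(\nu,\mu)=\E_\nu\log\frac{\mu^2}{\rho\,\nu}\le\log\int_{\R^n}\frac{\mu^2}{\rho}=O(k\log n).
\]
This is the bound on $R_n^2$.

\medskip\noindent{\em Step 3: Problem 3.}
Let $\Lambda:=\int\sup_{v\in\mathcal V}P_v$, and take $P:=\Lambda^{-1}\sup_{v\in\mathcal V}P_v$. Then $P_v\le\Lambda P$, so (\ref{eq:red}) and (\ref{eq:good}) give $\mu\le e^{O(k\log n)}\Lambda\rho_P$. Thus $R_n^3\le O(k\log n)+\log\Lambda$, and it remains to bound $\Lambda$.

From now on expectations are taken under $P_1$, where the variables $e_j:=|\xi_j|^2/2$ are independent and standard exponential. Put $\chi(v)_j:=1-1/v_j$. On $[0.9,1.2]$ this map is 2-Lipschitz and bounded in modulus by $1/6$. Since $1-1/v_j\le\log v_j$,
\[
 \log\frac{P_v}{P_1}=\sum_j\big(\chi(v)_je_j-\log v_j\big)\le\sum_j\chi(v)_j(e_j-1).
\]
Put $L:=2\log N$ and $X_j:=\min(e_j,L)-\E\min(e_j,L)$. The last sum is at most $\langle\chi(v),X\rangle+\frac16\sum_j(e_j-L)_++1$. Moreover,
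\[
 \E\exp\Big(\frac13\sum_j(e_j-L)_+\Big)=(1+e^{-L}/2)^N\le e .
\]
By (\ref{eq:v}) and $|X_j|\le L$, replacing $\chi(v)$ with $\chi(Su)$ changes the inner product by $O(kL)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:Lam}
 \log\Lambda\le O(k\log n)+\frac12\log\E\exp\Big(2\sup_u\langle\chi(Su),X\rangle\Big),
\end{equation}
where $u$ ranges over the functions arising in Step~1.

\medskip\noindent{\em Step 4: chaining.}
For dyadic $m\in[k,n]$, let $\mathcal R_m$ be the set of functions $\clip(p/q)$, where $p$ and $q>0$ are cosine polynomials of degree at most $m$. The functions $(\theta,y)\mapsto p(\theta)-yq(\theta)$ lie in a vector space of dimension $2m+2$, so the subgraphs of $\mathcal R_m$ have VC dimension $O(m)$. A class bounded by 2 whose subgraphs have VC dimension $d\ge1$ has an $\eta$-net in $L^2$ of size at most $(C/\eta)^{Cd}$, for $0<\eta<1$ \cite[Section 2.6]{VW}. Fix an $n^{-\gamma/2}$-net inside each $\mathcal R_m$. It has $e^{O(m\log n)}$ elements.

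Each $u$ is close to $\mathcal R_m$. Indeed, $g_k$ is the product of $f_n/f_m$ and $|\psi_k|^2f_m/s_k^2$, and the truncation of the second factor belongs to $\mathcal R_m$. By (G3), $\int f_n/f_m=1$ and $\int\log(f_n/f_m)=-\epsilon(m,n)$. As in (\ref{eq:white}), it follows that
\[
 \|\sqrt{f_n/f_m}-1\|_2^2\le\epsilon(m,n)\le m^{-\gamma}.
\]
By (\ref{eq:clip}), some element $u_m$ of the net satisfies $\|u-u_m\|_2=O(m^{-\gamma/2})$. The same bound holds for $m=k/2$ with $u_{k/2}:=1$, for which $\chi(Su_{k/2})=0$.

Let $m^*$ be the largest dyadic number not exceeding $n$. Write
\[
 \chi(Su)=\sum_{\text{dyadic }m\in[k,n]}\Delta_m+\big(\chi(Su)-\chi(Su_{m^*})\big),\qquad\Delta_m:=\chi(Su_m)-\chi(Su_{m/2}).
\]
By (\ref{eq:S}) and $\|X\|_2\le L\sqrt N$, the inner product of the remainder with $X$ is $O(n^{1-\gamma/2}\log n)$. As $u$ varies, $\Delta_m$ takes $e^{O(m\log n)}$ values, each with $\|\Delta_m\|_2^2=O(nm^{-\gamma})$. Let $Y_m$ be the maximum of $\langle\Delta_m,X\rangle$ over these values. By Hoeffding's lemma, for $t>0$,
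\[
 \log\E e^{tY_m}\le C\big(m\log n+t^2nm^{-\gamma}\log^2n\big).
\]
The numbers $p_m:=4(m/k)^{(1+\gamma)/2}$ satisfy $\sum_m1/p_m\le1$, and $p_m$ has order $m^{(1+\gamma)/2}/\sqrt n$. By H\"older's inequality,
\[
 \log\E\exp\Big(2\sum_mY_m\Big)\le\sum_m\frac1{p_m}\log\E e^{2p_mY_m}\le C\log^2n\sum_m\sqrt n\,m^{(1-\gamma)/2}.
\]
The last sum has $O(\log n)$ terms. The largest is at $m=k$, where it is $O(k)$, or at $m=m^*$, where it is $O(n^{1-\gamma/2})$. Substituting into (\ref{eq:Lam}), we obtain $\log\Lambda=O(n^\beta\log^3n)$, as required.\qed

\end{document}
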